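# Robust Bayesian Optimization with Finitely Many Utility Failures via Betting-Based Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization (BO) ranks queries by an acquisition function, which can be misleading when the Gaussian process (GP) surrogate is misspecified. Kim et al. showed that, after localized online conformal calibration, the acquisition value certifies the unobserved utility of the iterates except on a fraction $(\alpha+\kappa+O(T^{-1/2}))/b$ of $T$ rounds. Here $\alpha$ is the miscoverage level, $\kappa$ measures localization, and $b$ measures the balance of the noise. We introduce betting-based conformal BO (BECBO), for which a sharper certificate fails on only finitely many rounds over an infinite horizon. This holds for every uniformly continuous objective and every noise process with $b>\alpha/2$. For a class of $m$ objectives, the expected number of failures is at most $(1+o(1))\log m/\mathrm{kl}(b\|\alpha/2)$, although $b$ is unknown. For arbitrary objectives, the asymptotic failure rate is at most $\alpha/(2b)$. Both constants are optimal among schemes that handle every query sequence and are not overly conservative when the surrogate is correct.

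## I. Introduction

### A. Motivation

A BO routine selects a query because its surrogate predicts a large utility there. With noisy evaluations, the utility actually obtained is never observed, so a wrong prior or likelihood can mislead the routine without the user noticing. A *utility certificate* is a lower bound on the true utility of an iterate that remains reliable under such misspecification.

The certificates available for conformal BO may fail on a constant fraction of the rounds, however much data is collected. Some errors are unavoidable when one predicts noisy observations with a calibrated interval. The utility, however, depends on the noiseless objective. This paper shows that errors about the objective can be made to stop altogether.

### B. State of the Art

Conformal prediction (CP) was brought to BO by Stanton et al. [2]. Deshpande et al. [3] used online CP [4] and obtained guarantees for noiseless observations. The closest work to ours is the LOCBO scheme of Kim et al. [1], which builds on localized online CP [5] and certifies utility under noise. Other guarantees for misspecified BO require the objective to lie in, or close to, a given class [6]–[8].

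Online CP has been strengthened to give group-conditional coverage [9], [10], localized calibration [11], and parameter-free guarantees through betting [12], [13]. These results concern the observed label. The known passage to a noiseless value multiplies the miscoverage by $1/b$, as shown by Medarametla and Candès [14] and by Guille-Escuret and Ndiaye [15]. That route, which [1] follows, leaves a number of failures linear in $T$.

Horizon-free mistake bounds are known in online classification with noisy labels, from Ben-David et al. [16] and Wu et al. [17]. There, distinct labels produce separated observation laws. In our setting the objective need not even be identifiable, and the predictor must also remain calibrated on every data sequence.

Our construction combines several existing ideas. Forecasting so that a mixture of bettors cannot gain is defensive forecasting [18]; see also [19]. Our bettors are specialists in the sense of [20]. Testing a weighted quantile and reweighting its two sides goes back to probabilistic bisection [21], and is used in contextual search [22].

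### C. Main Contributions

- We propose BECBO, whose certificate is at least as strong as that of [1, Theorem 1], with a failure bound that is never worse. The kernel and posterior assumptions of [1] are not needed. The same algorithm has a vanishing failure rate for every Borel objective when candidates are random, and finitely many failures for every uniformly continuous objective (Theorem 1).
- We show that the intervals are not inflated, and that the acquisition value can converge to the true utility (Theorem 2).
- We prove matching converses (Theorem 3). We also show that LOCBO's own intervals can miss an affine objective at a linear rate (Proposition 1).

| Objective | Failures of LOCBO [1] | Failures of BECBO | Converse |
|---|---|---|---|
| Arbitrary | $(\alpha+\kappa)T/b+O(\sqrt T)$ | $\alpha T/(2b)+o(T)$ | optimal constant |
| Borel, random candidates | same | $o(T)$ | |
| Uniformly continuous | same | $O(1)$ | |
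| One of $m$ functions | same | $(1+o(1))\log m/\mathrm{kl}(b\Vert\alpha/2)$ | optimal constant |
| $h$-Hölder on $[0,1]^d$ | same | $O(\Delta^{-d/h})$ | optimal order |

*Table I. Bounds on the expected number of failures. In the last four rows, BECBO requires $b>\alpha/2$ and uses an arbitrarily small resolution $\Delta>0$. The bound of [1] is vacuous unless $b>\alpha+\kappa$.*

### D. Organization

Section II sets up the problem and Section III reviews LOCBO. Section IV presents BECBO and its guarantees. Section V gives the converses and Section VI concludes. Proofs are in the Appendix.

## II. Problem Definition

We wish to maximize an unknown Borel function $f:\mathcal X\to\mathbb R$ on a bounded Borel set $\mathcal X\subset\mathbb R^d$. At round $t$, the query $x_t$ returns
$$y_t=f(x_t)+\xi_t,$$
and we write $\mathcal D_t=\{(x_i,y_i)\}_{i\le t}$. The law of $\xi_t$ may depend on $x_t$ and on the past.

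Let $\mathcal F_t$ contain everything known just before $y_t$ is revealed, including $x_t$. We write $\Pr_t$ and $\mathbb E_t$ for conditioning on $\mathcal F_t$, and set $F_t(v)=\Pr_t[y_t\le v]$ for $v\in[-\infty,\infty]$. Logarithms are natural, $\Phi$ is the standard normal c.d.f., and $\mathrm{kl}$ is the binary Kullback–Leibler divergence.

### A. Gaussian Process

The surrogate has a zero-mean GP prior and a Gaussian likelihood with variance $\sigma^2>0$. Given $\mathcal D_{t-1}$, it assigns the law $\mathcal N(\mu_t(x),\sigma_t^2(x))$ to $f(x)$. It assigns the law $\mathcal N(\mu_t(x),\tilde\sigma_t^2(x))$ to an observation at $x$, where $\tilde\sigma_t^2=\sigma_t^2+\sigma^2$. Neither law is assumed correct.

### B. Bayesian Optimization

A utility $u_t(x,v)=u(x,v,\mathcal D_{t-1})$ scores the query $x$ in the event that $f(x)=v$. The acquisition function $a_t(x)$ is the mean of $u_t(x,\cdot)$ under a posterior for $f(x)$. The next iterate is
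$$x_t\in\arg\max_{x\in\mathcal X_t}a_t(x),\tag{1}$$
where $\mathcal X_t\subseteq\mathcal X$ is a candidate set, possibly all of $\mathcal X$. All selection rules are taken to be measurable.

## III. Prior Art: Bayesian Optimization with Localized Online Conformal Prediction

LOCBO [1] uses the prediction set
$$\Gamma_t(x)=\big\{y:\ 2\Phi\big(-|y-\mu_t(x)|/\tilde\sigma_t(x)\big)\ge c_t+\phi_t(x)\big\}.$$
With $e_t=\mathbb 1\{y_t\notin\Gamma_t(x_t)\}$ and $\phi_1=0$, its threshold evolves as
$$c_{t+1}=c_t+\eta_t(\alpha-e_t),\qquad \phi_{t+1}=(1-\lambda\eta_t)\phi_t+\eta_t(\alpha-e_t)k_g(x_t,\cdot).$$
Here $\lambda>0$, $\eta_t=\eta_1t^{-1/2}<1/\lambda$, and $k_g$ is a continuous positive semidefinite kernel bounded by $\kappa$. A likelihood built from $\Gamma_t$ is then denoised by the GP to give an acquisition function $a_t^{\rm LOCBO}$.

Suppose that the noise is non-negative with probability at least $b$ and non-positive with probability at least $b$. Suppose also that the utility is increasing and normalized to be non-positive. Under further conditions on $k_g$, Theorem 1 of [1] states that
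$$\frac1T\sum_{t=1}^T\Pr\left[u_t(x_t,f(x_t))\ge\frac{2a_t^{\rm LOCBO}(x_t)}{\alpha\epsilon}\right]\ge1-\frac1b\left(\alpha+\frac{\beta}{\sqrt T}+\kappa\right),\tag{2}$$
where $\beta>2$ depends on the hyperparameters.

The constant $\epsilon\in(0,1]$ is assumed to bound from below, for all $y$, the GP probability of $\{f(x)<y\}$ after observing $(x,y)$. That probability tends to zero as $y\to-\infty$, because the posterior mean moves with slope $\sigma_t^2/\tilde\sigma_t^2<1$. The assumption therefore excludes observations that are unbounded below.

The term $\kappa$ can be removed by the summation argument of [23]. Linear miscoverage of the objective, however, is a property of the update itself.

**Proposition 1 (Coverage of LOCBO).** *Fix $\alpha\in(0,1)$ and any hyperparameters as above.*

*(a) Uniformly over data sequences, $|T^{-1}\sum_{t\le T}e_t-\alpha|=O(T^{-1/2})$.*

*(b) Let $\mathcal X=[0,1]$, let the GP kernel be zero, and let $\Delta\ge0$. There are an affine objective and i.i.d. queries such that, with noiseless observations,*
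$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\big[\operatorname{dist}(f(x_t),\Gamma_t(x_t))>\Delta\big]\ge\frac{\alpha^2}{4}.$$

## IV. Betting-Based Conformal Bayesian Optimization

### A. Overview

Fix $\alpha\in(0,1]$ and put $\theta=\alpha/2$. BECBO maintains a threshold $q_t(x)$ that observations should fall below with frequency $\theta$.

Whenever $q_t(x_t)\ge f(x_t)$, the event $\{y_t\le q_t(x_t)\}$ has probability at least $b$. If $b>\theta$, a bettor who knew $f$ could grow rich exponentially fast by betting on those rounds alone. We create one bettor for every possible curve, and place the threshold where the opposing bets cancel. Total wealth then stays constant, so the bettors whose curves are close to $f$ can meet only finitely many favorable rounds.

### B. Online CP via Betting

A *curve* $g$ is a rule that maps $\mathcal D_{t-1}$ to a function $g_t:\mathcal X\to[-\infty,\infty]$. The distribution $\Pi$ gives weight $1/4$ to each of the following components:

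1. the constant curve $-\infty$;
2. the constant curve $+\infty$;
3. the GP quantile curves $\mu_t+z\tilde\sigma_t$, with $z\sim\mathcal N(0,1)$;
4. a user-chosen distribution $\Pi_0$ on fixed functions.

Here $\Pi_0$ is either a Borel distribution on $C(\overline{\mathcal X})$ or a distribution on countably many Borel curves. We say that it has *full support* if it charges every sup-norm ball of $C(\overline{\mathcal X})$. Matérn and squared exponential GP priors have full support. Indeed, the support of a centered Gaussian measure is the closure of its reproducing kernel Hilbert space (RKHS) [24], and these spaces are dense.

A *bettor* is a pair $(g,s)$ with $s\in(0,1)$. Its wealth $W_t(g,s)$ starts at $W_1=1$. Define
$$\nu_t(dg)=\Big(\int_0^1|s-\theta|\,W_t(g,s)\,ds\Big)\Pi(dg),\qquad \omega_t=\iint(\theta-s)^+W_t(g,s)\,ds\,\Pi(dg).$$
Wealth will always be positive, so $\omega_t$ lies strictly between zero and the total mass of $\nu_t$. The threshold is the weighted quantile
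$$q_t(x)=\min\big\{v\in[-\infty,\infty]:\ \nu_t\{g:g_t(x)\le v\}\ge\omega_t\big\}.\tag{3}$$
This whole function is available before $x_t$ is chosen. We abbreviate $q_t(x_t)$ to $q_t$.

By (3), there is $r_t\in[0,1]$ such that
$$\psi_t(g)=\mathbb 1\{g_t(x_t)<q_t\}+r_t\mathbb 1\{g_t(x_t)=q_t\}\quad\text{satisfies}\quad\int\psi_t\,d\nu_t=\omega_t.$$
We take the smallest such $r_t$. The bet placed by $(g,s)$ is
$$s_t=\begin{cases}\theta+\psi_t(g)(s-\theta),&s\ge\theta,\\ \theta+(1-\psi_t(g))(s-\theta),&s<\theta.\end{cases}$$
Apart from ties, a bettor with $s>\theta$ thus plays when the threshold is above its curve, and a bettor with $s<\theta$ plays when it is below.

After the bit $Z_t=\mathbb 1\{y_t\le q_t\}$ is observed, wealth is updated by
$$W_{t+1}(g,s)=W_t(g,s)\,\ell(s_t,Z_t),\qquad \ell(p,1)=\frac p\theta,\quad \ell(p,0)=\frac{1-p}{1-\theta}.\tag{4}$$

Since $s_t-\theta=\psi_t(g)|s-\theta|-(\theta-s)^+$, the choice of $r_t$ gives $\iint W_t\,(s_t-\theta)\,ds\,d\Pi=0$. Moreover, $\ell(p,Z)=1+(p-\theta)(Z-\theta)/(\theta(1-\theta))$. By induction, on every data sequence,
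$$\iint W_t(g,s)\,ds\,\Pi(dg)=1\qquad\text{for all }t.\tag{5}$$

### C. Calibrated Posterior via Clipping

A second copy of the procedure is run on the observations $-y_t$ with the curves $-g$, and produces $q_t'(x)$. For a resolution $\Delta\ge0$, set
$$L_t(x)=q_t(x)-\Delta,\qquad U_t(x)=-q_t'(x)+\Delta.$$
The calibrated posterior puts mass $\alpha/2$ on each endpoint. Its remaining mass follows the GP posterior, clipped to lie between the endpoints. With $V\sim\mathcal N(\mu_t(x),\sigma_t^2(x))$, the acquisition function is
$$a_t(x)=\frac\alpha2u_t(x,L_t(x))+\frac\alpha2u_t(x,U_t(x))+(1-\alpha)\,\mathbb E_V\,u_t\big(x,\operatorname{median}\{L_t(x),V,U_t(x)\}\big).\tag{6}$$
Utilities at $\pm\infty$ are defined as limits, and the last term is absent when $\alpha=1$.

> **Algorithm 1: BECBO.** *Input:* a GP surrogate, $\alpha$, $\Delta$ and $\Pi_0$. For $t=1,2,\dots$:
> 1. Form $L_t(\cdot)$ and $U_t(\cdot)$ from (3).
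> 2. Select $x_t$ by (1) and (6), and observe $y_t$.
> 3. Update both wealth functions by (4), and update the GP.

### D. Theoretical Guarantees

The lemmas and theorems of this section hold for any adaptive choice of $x_t\in\mathcal X_t$, including inexact maximization in (1). Write
$$K(p)=\mathrm{kl}(p\|\theta),\qquad J(p)=-2\log\Big(\sqrt{p\theta}+\sqrt{(1-p)(1-\theta)}\Big),\qquad \tau_T=\frac{\log(4T+4)}{T}.$$
Both $K$ and $J$ vanish at $\theta$ and increase strictly as $p$ moves away from $\theta$.

We first check that the threshold has the deterministic calibration property of online CP.

**Lemma 1 (Calibration for the noisy observations).** *On every data sequence, $\bar Z_T=T^{-1}\sum_{t\le T}Z_t$ satisfies $K(\bar Z_T)\le\tau_T$. In particular,*
$$|\bar Z_T-\alpha/2|\le\sqrt{\tau_T/2}\qquad\text{and}\qquad\bar Z_T\le\alpha+\tau_T.$$

The next lemma is the main tool. It shows that the threshold rarely crosses any band of curves that stays on one side of the true $\theta$-quantile. That quantile may itself vary arbitrarily with the input and with time.

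**Lemma 2 (Finitely many crossings).** *Let $G$ be a measurable set of curves with $\Pi(G)>0$. Let $g_t^-$ and $g_t^+$ be $\mathcal F_t$-measurable, with $g_t^-\le g_t(x_t)\le g_t^+$ for all $g\in G$. For distinct $p,p'\in[0,1]$, put $A=-\log\big(\Pi(G)|p'-p|\big)$.*

*(i) If $\theta<p<p'$ and $F_t(g_t^-)\ge p'$ for all $t$, then $\mathbb E\,\#\{t\ge1:q_t>g_t^+\}\le A/K(p)$.*

*(ii) If $p'<p<\theta$ and $F_t(g_t^+)\le p'$ for all $t$, then $\mathbb E\,\#\{t\ge1:q_t<g_t^-\}\le A/K(p)$.*

*(iii) Let $\theta<p<p'$ and $B_T=\#\{t\le T:F_t(g_t^-)<p'\}$. With probability at least $1-\delta$, for all $T$,*
$$\#\{t\le T:q_t>g_t^+\}\le B_T+\frac{A+2\log(1/\delta)+B_T\log\frac4{1-p}}{J(p)}.$$

To pass to the utility, we keep two of the four assumptions of [1]. The first is stated conditionally, which allows dependent noise.

**Assumption 1 (Noise balance).** For some $b>0$, unknown to the algorithm, $\Pr_t[\xi_t\le0]\ge b$ and $\Pr_t[\xi_t\ge0]\ge b$ for all $t$.

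**Assumption 2 (Monotone utility).** The map $v\mapsto u_t(x,v)$ is non-decreasing and bounded above. As in [1], the upper bound is normalized to zero.

Define the number of failures and the complexity of the objective by
$$N_T=\#\{t\le T:f(x_t)<L_t(x_t)\},\qquad H(f)=-\log\Pi_0\{g:\ f\le g\le f+\Delta\text{ on }\mathcal X\}.$$

**Theorem 1 (Utility guarantee).** *Under Assumptions 1 and 2, every round not counted in $N_\infty$ satisfies*
$$u_t(x_t,f(x_t))\ \ge\ u_t(x_t,L_t(x_t))\ \ge\ \frac{2a_t(x_t)}{\alpha}.\tag{7}$$
*Consequently,*
$$\frac1T\sum_{t=1}^T\Pr\left[u_t(x_t,f(x_t))\ge\frac{2a_t(x_t)}\alpha\right]\ge1-\frac{\mathbb EN_T}{T}.$$
*The number of failures obeys the following bounds.*

*(a) For every objective, every $\Delta\ge0$ and every $T$,*
$$\frac{\mathbb EN_T}{T}\le\frac1b\min\Big\{\frac\alpha2+\sqrt{\frac{\tau_T}2},\ \alpha+\tau_T\Big\}.$$

*(b) If $b>\alpha/2$, then for every $p\in(\alpha/2,b)$,*
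$$\mathbb EN_\infty\le\frac{H(f)+\log\frac4{b-p}}{\mathrm{kl}(p\|\alpha/2)},\tag{8}$$
*and, with probability at least $1-\delta$,*
$$N_\infty\le\frac{H(f)+\log\frac4{b-p}+2\log\frac1\delta}{J(p)}.$$
*If $\Delta>0$ and $\Pi_0$ has full support, these bounds are finite for every uniformly continuous $f$.*

*(c) Let $b>\alpha/2$ and $\Delta>0$, and let $\Pi_0$ have full support. Suppose that each $\mathcal X_t$ consists of $M$ points, all drawn i.i.d. from a fixed distribution. Then $N_T/T\to0$ almost surely for every Borel $f$.*

**Comparison with (2).** Since $a_t\le0$, inequality (7) implies the inequality in (2) for every $\epsilon\in(0,1]$. The bound (2) is vacuous for $T\le4$, and $\tau_T\le2/\sqrt T<\beta/\sqrt T$ for $T\ge2$. Part (a) is therefore never worse than (2), and it halves the limiting failure bound even when $\kappa=0$.

The condition $b>\alpha/2$ holds whenever (2) is informative. For median-zero noise and $\alpha=0.2$, the bound (2) allows at least 40% of all rounds to fail. When $H(f)$ is large, (8) allows about $2H(f)$ failures in total.

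**Function classes.** Taking $p=b-1/H$ in (8), where $H\ge H(f)$ is large, gives
$$\mathbb EN_\infty\le(1+o(1))\frac{H}{\mathrm{kl}(b\|\alpha/2)}\qquad(H\to\infty).\tag{9}$$
Suppose a class has a sup-norm $\Delta/2$-net of size $m$. Let $\Pi_0$ be uniform on this net, shifted up by $\Delta/2$. Then $H(f)\le\log m$ throughout the class. For the unit $h$-Hölder ball on $[0,1]^d$, one can take $\log m=O(\Delta^{-d/h})$ [25]. Mixing countably many such priors adapts to the class, at an additive cost of $\log(1/\text{weight})$ in $H(f)$.

**Zero resolution.** Suppose $b>\theta$ and the noise has a uniformly bounded conditional density. Then $\Pr_t[\xi_t\le-w]\ge p'>\theta$ for some $w>0$ and $p'$. Lemma 2(i) with $G=\{f-w\le g\le f\}$ shows that the finiteness claim in (b) also holds with $\Delta=0$.

**Computation.** For a general $\Pi_0$, evaluating (3) requires integration over functions. A finite dictionary avoids this. Partition $\mathcal X$ into $n$ cells, and take a finite grid of levels with spacing $\Delta/2$. Let $\Pi_0$ be uniform on the $m$ curves that equal one level on one cell and $+\infty$ elsewhere.

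Suppose the grid spans the range of $f$, and $f$ oscillates by at most $\Delta/2$ on each cell. Then each cell has a curve that dominates $f$ everywhere and is at most $f+\Delta$ on that cell. Applying Lemma 2(i) to each of these curves gives
$$\mathbb EN_\infty\le\frac{n\log\big(4m/(b-p)\big)}{K(p)}.$$
The wealth is a polynomial in $s$ of degree less than $t$ on each side of $\theta$. On the GP component, it is piecewise constant in $z$ with at most $t$ pieces. Hence (3) takes a number of arithmetic operations and evaluations of $\Phi$ and $\Phi^{-1}$ that is polynomial in $m$ and $t$.

### E. Accuracy of the Acquisition Function

The trivial choice $L_t=-\infty$ never fails. Lemma 1 already excludes it, and the next theorem controls conservativeness round by round.

**Theorem 2 (Tightness).**

*(a) Suppose that $y_t$ has the GP predictive law given $\mathcal F_t$, for all $t$. Then, for every $\gamma\in(0,\theta)$ and every $\Pi_0$,*
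$$\mathbb E\,\#\big\{t:\ L_t(x_t)+\Delta<\mu_t(x_t)+\Phi^{-1}(\gamma)\tilde\sigma_t(x_t)\big\}\le R_0(\gamma):=\frac9{(\theta-\gamma)^2}\log\frac6{\theta-\gamma}.$$

*In (b) and (c), the surrogate is arbitrary, $f$ is uniformly continuous, $\Pi_0$ has full support, and each $u_t(x,\cdot)$ is $\Lambda$-Lipschitz and satisfies Assumption 2.*

*(b) Let $\Delta>0$ and let Assumption 1 hold with $b>\theta$. Suppose that $\Pr_t[\xi_t\le-w(x_t)]$ and $\Pr_t[\xi_t\ge w(x_t)]$ are at most $\gamma<\theta$ for all $t$, where $w\ge0$ is uniformly continuous. Then, outside a set of rounds of finite expected size,*
$$|u_t(x_t,f(x_t))-a_t(x_t)|\le\Lambda\,(w(x_t)+2\Delta).\tag{10}$$

*(c) Let $\alpha=1$ and $\Delta=0$. Suppose that for each $w>0$ there is $\gamma_w<1/2$ that bounds $\Pr_t[\xi_t\le-w]$ and $\Pr_t[\xi_t\ge w]$ for all $t$. Then $u_t(x_t,f(x_t))-a_t(x_t)\to0$ almost surely.*

Part (c) removes the multiplicative gap in (2) entirely. It covers, for example, centered Gaussian or Cauchy noise with any bounded, input-dependent scale. With some exploration, the selected candidate can also be compared with the best one.

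**Corollary 1.** *In the setting of Theorem 2(b), let $|\mathcal X_t|\le M$. Suppose that, with probability $\rho>0$ at each round, the query is instead drawn uniformly from $\mathcal X_t$. Almost surely, for all but finitely many $t$, every maximizer $\hat x_t$ of $a_t$ on $\mathcal X_t$ satisfies*
$$u_t(\hat x_t,f(\hat x_t))\ge\max_{x\in\mathcal X_t}u_t(x,f(x))-2\Lambda\,(\sup w+2\Delta).$$

## V. Converse Results

For a continuous, strictly increasing utility, announcing a lower bound on $u_t(x_t,f(x_t))$ is equivalent to announcing a lower bound $L_t$ on $f(x_t)$. We therefore call a *scheme* any rule, possibly randomized, that computes $L_t$ from $\mathcal D_{t-1}$ and $x_t$. Its failures are counted by $N_T$ as before. The converses use prescribed queries, which correspond to singleton candidate sets in Theorem 1.

A lower bound must exclude trivial schemes. Fix a function $R:(0,\theta)\to[0,\infty)$. A scheme is *$(R,\sigma)$-efficient* if, when $f=0$ and the noise is i.i.d. $\mathcal N(0,\sigma^2)$, every query sequence gives
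$$\sum_{t\ge1}\Pr\big[L_t+\Delta<\sigma\Phi^{-1}(\gamma)\big]\le R(\gamma)\qquad\text{for all }\gamma\in(0,\theta).$$
This constrains the scheme on a single instance. By Theorem 2(a), BECBO with the zero GP kernel and likelihood variance $\sigma^2$ is $(R_0,\sigma)$-efficient for every $\Pi_0$.

**Theorem 3 (Optimality).** *Fix $\alpha\in(0,1)$, $b\in(0,1/2]$, $\Delta\ge0$, $\zeta\in(0,1/4)$ and $R$. For all sufficiently large $\sigma$, statements (a)–(c) hold on $\mathcal X=[0,1]$, with suitable queries and with independent noise satisfying Assumption 1.*

*(a) If $b\ge\alpha/2$, every $(R,\sigma)$-efficient scheme has, for some bounded Borel objective,*
$$\limsup_{T\to\infty}\frac{\mathbb EN_T}T\ge(1-\zeta)\frac{\alpha}{2b}.$$

*(b) If $b>\alpha/2$, then for all large $m$ there are $m$ continuous objectives such that every $(R,\sigma)$-efficient scheme has, for one of them,*
$$\mathbb EN_\infty\ge(1-4\zeta)\frac{\log m}{\mathrm{kl}(b\|\alpha/2)}.$$

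*(c) If $b<\alpha/2$, there is a constant objective for which every $(R,\sigma)$-efficient scheme has $\mathbb EN_T/T\to1$.*

*(d) Consider instead any scheme that satisfies, as in Lemma 1,*
$$\frac1T\sum_{t\le T}\mathbb 1\{y_t\le L_t+\Delta\}\ge\theta-\sqrt{\tau_T/2}$$
*for all data and all $T$. If $\Delta>0$ is small enough, then some query sequence and some objective in the unit $h$-Hölder ball on $[0,1]^d$ give $\mathbb EN_\infty\ge C\Delta^{-d/h}$, even without noise. Here $C>0$ depends only on $\alpha$, $d$ and $h$.*

Parts (a) and (b) match Theorem 1(a) and (9), respectively. Part (c) shows that the threshold $b=\alpha/2$ cannot be lowered, and part (d) matches the Hölder bound.

## VI. Conclusion

A conformal threshold can be undershot by a fixed fraction of the noisy observations while its certificate for the noiseless utility fails only finitely often. For a uniformly continuous objective, misspecification then has a one-time cost, governed by the prior mass near that objective. For arbitrary objectives, the same algorithm attains the optimal failure rate $\alpha/(2b)$.

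Like (2), these guarantees concern the utility of the iterates, and they are not bounds on global regret. We have not evaluated BECBO experimentally. An efficient implementation for general GP priors in high dimension remains open.

## Appendix

### A. Proof of Proposition 1

(a) In the RKHS of $k_g$, we have $\|\phi_{t+1}\|\le(1-\lambda\eta_t)\|\phi_t\|+\eta_t\sqrt\kappa$. By induction $\|\phi_t\|\le\sqrt\kappa/\lambda$, and so $|\phi_t(x)|\le\kappa/\lambda$.

If $c_t>1+\kappa/\lambda$, the prediction set is empty and $c_t$ decreases. If $c_t<-\kappa/\lambda$, the set is $\mathbb R$ and $c_t$ increases. Thus $c_t$ is bounded uniformly over data sequences. Summation by parts gives
$$\sum_{t\le T}(\alpha-e_t)=\sum_{t\le T}\frac{c_{t+1}-c_t}{\eta_t}=O(1/\eta_T)=O(\sqrt T).$$

(b) By the norm bound and the continuity of $k_g$, there are points $x\ne x'$ with $|\phi_t(x)-\phi_t(x')|\le1/2$ for all $t$ and all data. Let $f$ be affine with $f(x)=0$ and $f(x')=-\sigma-\Delta$. Query $x'$ with probability $\alpha/2$, and $x$ otherwise.

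A query at $x$ is miscovered exactly on the event $E_t=\{c_t+\phi_t(x)>1\}$. Hence $\mathbb Ee_t\le\alpha/2+\Pr[E_t]$, and (a) gives $\liminf_TT^{-1}\sum_{t\le T}\Pr[E_t]\ge\alpha/2$.

On $E_t$, the threshold at $x'$ exceeds $1/2$. Therefore $\Gamma_t(x')\subseteq[-0.68\sigma,0.68\sigma]$, which lies at distance more than $\Delta$ from $f(x')$. The claim follows because $x_t$ is independent of $E_t$. ∎

### B. Proof of Lemma 1

Consider the curve $-\infty$ with $s>\theta$. If $q_t>-\infty$, then $s_t=s$. If $q_t=-\infty$, then $Z_t=0$ and $s_t\le s$. In both cases $\ell(s_t,Z_t)\ge\ell(s,Z_t)$.

The same inequality holds for the curve $+\infty$ with $s<\theta$. There, either $q_t<\infty$ and $s_t=s$, or $Z_t=1$ and $s_t\ge s$.

Let $k=T\bar Z_T$. Keeping only these bettors in (5) gives
$$1\ge\frac14\int_0^1\frac{s^k(1-s)^{T-k}}{\theta^k(1-\theta)^{T-k}}\,ds=\frac1{4(T+1)\binom Tk\theta^k(1-\theta)^{T-k}}\ge\frac{e^{TK(\bar Z_T)}}{4(T+1)}.$$
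The last step uses $\binom Tk\bar Z_T^k(1-\bar Z_T)^{T-k}\le1$. This proves $K(\bar Z_T)\le\tau_T$.

Pinsker's inequality gives the first consequence. The second follows from the variational bound $K(p)\ge p-\log(1+\theta(e-1))\ge p-2\theta$. ∎

### C. Proof of Lemma 2

Let $S$ be the open interval between $p$ and $p'$. Let $Q$ be the restriction of $\Pi(dg)\,ds$ to $G\times S$, normalized to a probability measure. Put
$$X_t=\int\log\ell(s_t,Z_t)\,dQ.$$
Since $\min\{s,1-s\}\le\ell(s_t,Z_t)\le1/\theta$, the integrand is dominated by a fixed $Q$-integrable function. Thus $X_t$ is bounded, and integrals may be interchanged below. By Jensen's inequality and (5), on every path,
$$\sum_{t\le T}X_t=\int\log W_{T+1}\,dQ\le\log\int W_{T+1}\,dQ\le A.\tag{11}$$

(i) Consider a round with $F_t(g_t^-)\ge p'$ and a bettor in $G\times S$. If $s_t\ne\theta$, then $\psi_t(g)>0$, so $q_t\ge g_t(x_t)\ge g_t^-$. Therefore
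$$\Pr_t[Z_t=1]=F_t(q_t)\ge p'>s\ge s_t>\theta.$$
Now $\ell(s_t,1)>\ell(s_t,0)$. Replacing $Z_t$ by a Bernoulli$(s_t)$ variable thus lowers the mean of $\log\ell$ and raises the mean of $\ell^{-1/2}$. This gives
$$\mathbb E_t\log\ell(s_t,Z_t)\ge K(s_t),\qquad \mathbb E_t\,\ell(s_t,Z_t)^{-1/2}\le e^{-J(s_t)/2}.\tag{12}$$
Both inequalities also hold when $s_t=\theta$, since then $\ell=1$.

Let $I_t=\mathbb 1\{q_t>g_t^+\}$, which is $\mathcal F_t$-measurable. When $I_t=1$, every bettor in $G\times S$ has $s_t=s>p$. Integrating (12), and using Jensen's inequality for the second bound, yields
$$\mathbb E_tX_t\ge K(p)I_t,\qquad \mathbb E_te^{-X_t/2}\le e^{-J(p)I_t/2}.\tag{13}$$
Under the hypothesis of (i), this holds at every round. Taking expectations in (11) gives $K(p)\,\mathbb E\sum_{t\le T}I_t\le A$. Now let $T\to\infty$.

(ii) If $s_t\ne\theta$, then $\psi_t(g)<1$, so $q_t\le g_t(x_t)\le g_t^+$. Therefore
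$$\Pr_t[Z_t=1]\le p'<s\le s_t<\theta.$$
Here $\ell(s_t,1)<\ell(s_t,0)$, so again $\mathbb E_t\log\ell(s_t,Z_t)\ge K(s_t)$. When $q_t<g_t^-$, every bettor in $G\times S$ has $s_t=s<p$. Hence $\mathbb E_tX_t\ge K(p)\mathbb 1\{q_t<g_t^-\}$, and (11) finishes the proof.

(iii) On a round counted by $B_T$, we use $\ell(s_t,Z_t)\ge1-s$, which is valid for $s>\theta$. Since $(1-s)^{-1/2}$ is increasing,
$$e^{-X_t/2}\le\frac1{p'-p}\int_p^{p'}\frac{ds}{\sqrt{1-s}}\le\frac1{1-p}\int_p^1\frac{ds}{\sqrt{1-s}}=\sqrt{\frac4{1-p}}.$$
On all other rounds, (13) holds. Let $V_T$ be the sum of $I_t$ over those other rounds up to time $T$. Then
$$\exp\Big(\frac12\Big[J(p)V_T-B_T\log\frac4{1-p}-\sum_{t\le T}X_t\Big]\Big)$$
is a non-negative supermartingale that starts at one. By Ville's inequality, it stays below $1/\delta$ for all $T$ with probability at least $1-\delta$. Combining this with (11) and $\sum_{t\le T}I_t\le B_T+V_T$ proves the claim. ∎

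### D. Proof of Theorem 1

The first inequality in (7) follows from monotonicity. Every term in (6) is non-positive, so $a_t(x)\le\frac\alpha2u_t(x,L_t(x))$. This is the second inequality.

(a) On the $\mathcal F_t$-measurable event $\{f(x_t)<L_t(x_t)\}$, we have $\Pr_t[Z_t=1]\ge\Pr_t[\xi_t\le0]\ge b$. This is the one-sided form of the argument in [14], [15]. Hence $b\,\mathbb EN_T\le T\,\mathbb E\bar Z_T$, and Lemma 1 applies.

(b) We may assume $H(f)<\infty$. Let $G=\{f\le g\le f+\Delta\}$ within the fourth component of $\Pi$, so that $\Pi(G)=e^{-H(f)}/4$. Take $g_t^-=f(x_t)$, $g_t^+=f(x_t)+\Delta$ and $p'=b$.

Assumption 1 gives $F_t(g_t^-)\ge b$ at every round, so $B_T=0$. A failure is exactly the event $q_t>g_t^+$. Parts (i) and (iii) of Lemma 2 give the two bounds.

A uniformly continuous $f$ extends continuously to $\overline{\mathcal X}$. The set $G$ then contains the ball of radius $\Delta/2$ around $f+\Delta/2$, so full support gives $H(f)<\infty$.

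(c) Fix $\zeta>0$ and $p\in(\theta,b)$. By the theorems of Lusin and Tietze, some $\tilde f\in C(\overline{\mathcal X})$ differs from $f$ with probability at most $\zeta$ under the candidate distribution. Let $M_T$ count the candidates of the first $T$ rounds at which the two functions differ. The strong law of large numbers gives $\limsup_TM_T/T\le M\zeta$.

Apply Lemma 2(iii) with $G=\{\tilde f\le g\le\tilde f+\Delta\}$ and $p'=b$. We have $B_T\le M_T$ and
$$N_T\le M_T+\#\{t\le T:q_t>\tilde f(x_t)+\Delta\}.$$
Thus, with probability at least $1-\delta$,
$$\limsup_{T\to\infty}\frac{N_T}T\le M\zeta\Big(2+\frac1{J(p)}\log\frac4{1-p}\Big).$$
Let $\delta\to0$, and then let $\zeta\to0$ along a sequence. ∎

### E. Proofs of Theorem 2 and Corollary 1

(a) Put $\zeta=(\theta-\gamma)/3$. Let $G$ consist of the GP quantile curves with $\Phi(z)\in[\gamma,\gamma+\zeta]$, so that $\Pi(G)=\zeta/4$. Apply Lemma 2(ii) with $p'=\gamma+\zeta$ and $p=\gamma+2\zeta$. Here $A=\log(4/\zeta^2)$ and $K(p)\ge2\zeta^2$, which gives $R_0(\gamma)$.

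(b) Apply Lemma 2(ii) with $G=\{f-w-\Delta\le g\le f-w\}$ and $p'=\gamma$. This set has positive mass by full support. Together with Theorem 1(b), the lemma shows that
$$f(x_t)-w(x_t)-2\Delta\le L_t(x_t)\le f(x_t)$$
outside a set of rounds of finite expected size. The same argument, applied to the second copy and to $-f$, gives
$$f(x_t)\le U_t(x_t)\le f(x_t)+w(x_t)+2\Delta.$$
When both displays hold, the calibrated posterior is supported within $w(x_t)+2\Delta$ of $f(x_t)$. The Lipschitz property then gives (10).

(c) Here $\theta=1/2$. Fix $w>0$. Apply Lemma 2(i) to $\{f+w\le g\le f+2w\}$ with $p'=1-\gamma_w$, and Lemma 2(ii) to $\{f-2w\le g\le f-w\}$ with $p'=\gamma_w$. Almost surely, $|L_t(x_t)-f(x_t)|\le2w$ for all large $t$. The same holds for $U_t$. Letting $w\to0$ along a sequence and using (6) proves the claim.

For Corollary 1, call a candidate $x$ *inaccurate* at round $t$ if (10) fails with $x$ in place of $x_t$. This is determined before the exploration draw, so
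$$\frac\rho M\sum_t\Pr[\mathcal X_t\text{ contains an inaccurate point}]\le\sum_t\Pr[x_t\text{ is inaccurate}]<\infty.$$
By the Borel–Cantelli lemma, all candidates are eventually accurate. Apply (10) at $\hat x_t$ and at the best candidate, and use the fact that $\hat x_t$ maximizes $a_t$. ∎

### F. Proof of Theorem 3

Let $\Pr_0$ denote the law under which the observations are i.i.d. $\mathcal N(0,\sigma^2)$. In each of (a)–(c), we choose $\gamma\in(0,\theta)$ and set $c=\sigma\Phi^{-1}(\gamma)$ and $\gamma'=(\gamma+\theta)/2$. For large $\sigma$ we have $c+\Delta<\sigma\Phi^{-1}(\gamma')$. Efficiency then implies
$$\sum_t\Pr_0[L_t\le c]\le R(\gamma').\tag{14}$$

Let $P_-$ and $P_+$ be the law $\mathcal N(0,\sigma^2)$ conditioned on $(-\infty,c]$ and on $(c,\infty)$, respectively. Call a point *low* if its objective value is $c$ and its observation law is $bP_-+(1-b)P_+$. Call it *high* if its observation law is $P_+$ and its objective value is the median of $P_+$. Both types satisfy Assumption 1, because $b\le1/2$.

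(a) We use a random objective, in the spirit of [14]. Take $\gamma=(1-\zeta)\theta$ and $x_t=1/t$. Independently, make each $x_t$ low with probability $\gamma/b$ and high otherwise. Elsewhere, set $f=0$ with Gaussian noise.

Averaged over this choice, the observations are i.i.d. with law $\gamma P_-+(1-\gamma)P_+=\mathcal N(0,\sigma^2)$. Moreover, the type of $x_t$ is independent of $L_t$. By (14), the average of $\mathbb EN_T$ over objectives is at least
$$\frac\gamma b\sum_{t\le T}\Pr_0[L_t>c]\ge\frac\gamma b\big(T-R(\gamma')\big).$$
By the reverse Fatou lemma, some realization of the objective has $\limsup_T\mathbb EN_T/T\ge\gamma/b$.

(b) We use the change-of-measure argument of quickest detection [26]. Choose $\gamma$ close enough to $\theta$ that $(1-\zeta)\,\mathrm{kl}(b\|\gamma)\le K(b)$. Fix distinct points $z_1,\dots,z_m$ and query each of them
$$n=\left\lfloor\frac{(1-2\zeta)\log m}{\mathrm{kl}(b\|\gamma)}\right\rfloor$$
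times. In instance $i$, the point $z_i$ is low. The objective is continuous and vanishes at the other points $z_j$, and the noise away from $z_i$ is $\mathcal N(0,\sigma^2)$. Denote the resulting law by $\Pr^{(i)}$.

Let $E_i$ be the event that $L_t\le c$ at one of the $n$ visits to $z_i$. By (14), some $i$ has $\Pr_0[E_i]\le R(\gamma')/m$.

Let $Y$ be the log-likelihood ratio of $\Pr^{(i)}$ to $\Pr_0$ over these $mn$ rounds. Under $\Pr^{(i)}$, it is a sum of $n$ bounded i.i.d. terms with mean $\mathrm{kl}(b\|\gamma)$. Therefore
$$\Pr^{(i)}[E_i]\le m^{1-\zeta}\Pr_0[E_i]+\Pr^{(i)}[Y>(1-\zeta)\log m].$$
The first term is at most $R(\gamma')m^{-\zeta}$. The second tends to zero by the law of large numbers, and does not depend on the scheme or on $i$.

Outside $E_i$, all $n$ visits to $z_i$ are failures. Hence $\mathbb EN_\infty\ge(1-o(1))n$, which is at least $(1-4\zeta)\log m/K(b)$ for large $m$.

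(c) Take $\gamma=b$, $f\equiv c$ and noise $\mathcal N(-c,\sigma^2)$. Then $\Pr[\xi_t\le0]=b$, and the observations have law $\Pr_0$. By (14), $\mathbb EN_T\ge T-R(\gamma')$.

(d) Split $[0,1]^d$ into $m=k^d$ equal cubes. Inside each cube, place a rescaled copy of a fixed smooth bump that equals one at the center. There is $c_0>0$, depending only on $d$ and $h$, such that every choice of amplitudes in $[0,c_0k^{-h}]$ gives a function in the unit Hölder ball.

Take $k=\lfloor(c_0\theta/(2\Delta))^{1/h}\rfloor$, so that $2\Delta/\theta\le c_0k^{-h}$. Draw the amplitudes independently and uniformly from $[0,2\Delta/\theta]$, and query each center once.

The value $y_t=f(x_t)$ is independent of $L_t$, so $\Pr[L_t\le y_t\le L_t+\Delta]\le\theta/2$. Subtracting this from the calibration inequality shows that, on average over the amplitudes,
$$\mathbb EN_m\ge m\Big(\frac\theta2-\sqrt{\frac{\tau_m}2}\Big)\ge\frac{m\theta}4$$
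for small $\Delta$. Some choice of amplitudes attains this bound, and $m$ is of order $\Delta^{-d/h}$. ∎
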